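# Spurious modules in sparse random networks: maximum likelihood for block models with one dominant group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit a $q$-group stochastic block model to an Erdős–Rényi graph of large constant average degree $c$. The fit exactly maximizes the likelihood summed over group assignments, with all groups but one confined to relative sizes of order $(\log c)/c$. Suppose that $q\ge5$, and that the fitted groups must have mean degree $c$ and affinities at most $2c$. We prove that, with probability close to one, the fit reports a module of linear size whose members have marginals close to one. For $q$ above an absolute constant, a weaker effect of linear size persists with unrestricted affinities. The cause is a polynomial gain in likelihood, which the free energy density does not register.

---

A method for finding modules should report none in a network that has none. Optimizing modularity fails this test [1]. Decelle, Krzakala, Moore and Zdeborová [2] proposed a remedy in two steps. One first learns the parameters of a block model by maximizing the probability of the graph, summed over all group assignments. One then reads the groups from the marginals of the Boltzmann distribution. They argue that these marginals are uninformative when the network has no structure, and so measure the significance of the modules.

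In their analysis the free energy is flat across the undetectable phase. This leaves open where on the plateau the maximizer falls. In this Letter we show that it can fall where an ordered state has the same free energy as the paramagnet, that is, at a first-order transition. The exact marginals then describe a macroscopic module that does not exist. Thus the protection against false modules cannot be made a general guarantee for the exact procedure.

The rigorous theory of the undetectable phase [3–5] compares the random graph with a block model whose parameters are fixed in advance. For fitted parameters, Wang and Bickel [6] bound the overfitted log-likelihood ratio from above, and a bound of Cerqueira and Leonardi [7] shows that it is $O(\log N)$ on $N$ nodes. The consistency theorems in [6–8] concern growing degrees. For compact families of location mixtures, the corresponding gain is at most of order $\log\log N$ [9]. We know of no published result showing that the fitted marginals are macroscopically wrong.

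Our construction uses the clustering of large independent sets [10] and the idea of applying the second moment method to clusters [11,12]. Here the weight of a cluster must be located within a factor $N^{o(1)}$, and we have no formula for it. We do this with a two-parameter form of the Margulis–Russo formula and a topological argument.

***Block models and the fit.*** Let $Q$ be the law of $G(N,p)$, with $p=c/N$, and put $\tilde p=p/(1-p)$. The labels are $0,\dots,r$, where $r=q-1$. A model $\theta$ draws labels $\sigma_i$ independently with probabilities $n_a$, and joins $i$ and $j$ with probability $c_{\sigma_i\sigma_j}/N$. Write $f_{ab}=c_{ab}/c-1$, and $f_e=f_{\sigma_i\sigma_j}$ for a pair $e=\{i,j\}$. Relative to $Q$, the likelihood is $L_\theta=\sum_\sigma w_\theta(\sigma)$, where

$$w_\theta(\sigma)=\prod_i n_{\sigma_i}\prod_{e\in G}(1+f_e)\prod_{e\notin G}(1-\tilde pf_e).\tag{1}$$

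Group $0$ is the background, and $S(\sigma)=\{i:\sigma_i\ne0\}$ is the *module* of $\sigma$. Let $\nu_i$ be the probability that $i$ lies in the module under the Boltzmann distribution $w_\theta/L_\theta$. A model is *balanced* if $\sum_bf_{ab}n_b=0$ for every $a$, so that each group has mean degree $c$.

Given a small $\varepsilon>0$, put $K=\log(1/\varepsilon)$ and define $\rho$ and $\Lambda$ by

$$\Lambda=\log(1/\rho)=(1-3\varepsilon K)\,c\rho/2 .\tag{2}$$

For large $c$, $\rho$ is close to $2(\log c)/c$. We fit over two families:

- $\Theta$ consists of the balanced models with all $c_{ab}\in[0,2c]$ and with $n_a\in[\rho/2r,\rho/r]$ for $a\ge1$.
- $\Theta^*$ consists of all models with $n_a\in[\rho/2r,2\rho/r]$ for $a\ge1$, with arbitrary affinities.

Both contain the true model $c_{ab}\equiv c$, for which every $\nu_i\le2\rho$.

***Spurious modules.*** Let $D=q(q-1)/2$.

**Theorem.** *Fix $q\ge3$ and $0<\eta\le1/4$. Take $\varepsilon$ small enough, then $c$ large enough, then $N$ large enough. With probability at least $1-\eta$, a graph $G\sim Q$ has the following properties.*

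*(a) $N^{D/2-1-\eta}\le\max_{\Theta}L_\theta\le N^{(D+r)/2+\eta}$.*

*(b) If $q\ge5$, then at every maximizer over $\Theta$, at least $(1-\eta)\rho N$ nodes have $\nu_i\ge1-\eta$.*

*(c) If $q\ge q_0$, then at every maximizer over $\Theta^*$, at least $\zeta\rho N$ nodes have $\nu_i\ge\zeta$. Here $q_0$ is an absolute constant, and $\zeta>0$ depends only on $q$.*

Since $\rho\to0$ as $c\to\infty$, the marginals in (c) exceed the prior by an arbitrarily large factor. The proof gives $q_0=2\cdot10^5$, which we have not optimized.

The best one-group model gains only $O(1)$ in log-likelihood, in probability. By (a), a penalty must therefore be at least about $(D/2-1)\log N$ to reject $q$ groups reliably at large $c$. The unrestricted $q$-group model has $D+2r$ extra parameters, so a charge of $\frac12\log N$ per parameter cannot be reduced by a constant factor for all $q$ and $c$.

The exponent has a heuristic explanation, which the proof does not use. At fixed group sizes, an assignment is summarized by $D$ edge counts. If these give a maximized log-weight $y$, Stirling's formula suggests that $e^{-y}N^{-D/2}$ assignments realize them on average. About $N^{D-1}$ count vectors have $y$ in a given unit interval, so the total is of order one at $y=(D/2-1)\log N$.

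Below, $k=\lfloor\rho N\rfloor$ and $m=pk^2/2$, so that $\Lambda k=(1-3\varepsilon K+o(1))m$. Constants in $O(\cdot)$ depend only on $q$, and $C_\varepsilon$ depends only on $q,\varepsilon$. The positive constants $C,\kappa$ may depend on $q,\eta,\varepsilon,c$. We write $o_c(1)$ for a quantity that vanishes when $N\to\infty$ and then $c\to\infty$. *Negligible* means at most $e^{-N^\kappa}$.

We use Bennett's inequality [13]. A sum of independent centered variables, each at most $1$ and of total variance at most $V$, exceeds $x$ with probability at most $e^{-I(x)}$, where

$$I(x)=(V+x)\log(1+x/V)-x\ \ge\ x^2/(2V+x).$$

The same bound holds for martingales with increments at most $1$ whose conditional variances sum to at most $V$ [14].

***Two replicas.*** For $a\ge1$ let $\chi_a(s)=1_{s=a}-(n_a/n_0)1_{s=0}$. A balanced model satisfies $f_{st}=\sum_{a,b\ge1}f_{ab}\chi_a(s)\chi_b(t)$, so it is determined by its sizes and $D$ affinities. For assignments $\sigma,\tau$ with modules $S,S'$, put

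$$R_{ab}=\sum_i\chi_a(\sigma_i)\chi_b(\tau_i),\qquad \|R\|=\sum_{a,b\ge1}|R_{ab}| .$$

If $|S|,|S'|\le3k$, then $\|R\|=|S\cap S'|+O(\rho k)$.

Take two models with the same sizes, and let $P$ be their common prior on assignments. Evaluating $f_e$ at $\sigma$ and $f'_e$ at $\tau$, we get from (1)

$$\mathbb E_Q[w_\theta(\sigma)w_{\theta'}(\tau)]=P(\sigma)P(\tau)\,\Gamma,\qquad\Gamma=\prod_e(1+\tilde pf_ef'_e).$$

Suppose that both models are balanced, with $|f_{ab}|,|f'_{ab}|\le\sqrt\beta$ for $a,b\ge1$. The sum of $f_{\sigma_i\sigma_j}f'_{\tau_i\tau_j}$ over all $i,j$ equals $\sum f_{ab}f'_{a'b'}R_{aa'}R_{bb'}\le\beta\|R\|^2$. Hence

$$\Gamma\le C\exp(\beta\tilde p\|R\|^2/2).\tag{3}$$

The factor $C$ accounts for the terms $i=j$. It can be taken to be $1$ if all diagonal entries of $f$ and $f'$ are negative.

**Lemma 1.** *Let $\sigma,\tau$ be independent samples of $P$, with $n_a\le2\rho/r$ for $a\ge1$. Let $\beta,s>0$ be independent of $c$, with $\beta s<1-3\varepsilon K$. Then*

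$$\mathbb E\big[e^{\beta\tilde p\|R\|^2/2};\ \|R\|\le sk\big]\le1+o_c(1).$$

*For any $s'>0$ independent of $N$, the contribution of $\|R\|\ge s'k$ is negligible.*

*Proof.* The norm $\|R\|$ is the maximum of $2^{r^2}$ sums of independent centered terms. The terms are bounded by $1$, and each sum has variance at most $V=9\rho^2N$. The function $I(x)/x^2$ decreases, and $I(sk)=(1-o_c(1))sk\Lambda$. By (2), there is a $\lambda>0$, independent of $c$, such that $\beta\tilde px^2/2\le(1-\lambda)I(x)$ for $x\le sk$. The expectation is therefore at most

$$1+2^{r^2}\beta\tilde p\int_0^\infty xe^{-\lambda I(x)}dx=1+O(\beta c\rho^2/\lambda)+o(1).$$

Now $c\rho^2=o_c(1)$, and $I(s'k)$ grows linearly in $N$. ∎

***Rigid clusters.*** For the lower bound in (a), fix $n_a=\rho/r$ for $a\ge1$. Let $\mathcal B$ be the cube of symmetric $r\times r$ matrices with $B_{11}=1$ and every other entry within $1/8r$ of $1+(a+b-2)/2r$. It has dimension $D-1$. The entries lie in $[1,2]$, and consecutive row sums increase by at least $1/4$. Write $\bar B$ for the mean entry.

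For $\varepsilon/2\le u\le5\varepsilon$, let $\theta(B,u)\in\Theta$ be the balanced model with $1+f_{ab}=uB_{ab}$ for $a,b\ge1$. Its module is nearly an independent set. Balance gives $f_{a0}=\rho(1+O(\varepsilon))$ and $f_{00}=-\rho^2(1+O(\varepsilon))$. Set

$$\delta=\Lambda^{-1/4},\qquad\gamma=\eta/4D,\qquad\Delta=N^{-1/2+2\gamma}.$$

An assignment is *admissible* if each group size is within $N^{2/3}$ of $n_aN$, and *typical* if each is within $N^{1/2+\gamma}$. Let $\mathcal N(S,x)$ be the set of admissible $\tau$ with $|S(\tau)\setminus S|\le xk$. For $\theta=\theta(B,u)$ with $\varepsilon\le u\le4\varepsilon$, the log-weight of the cluster around $S$ is

$$X_\theta(S)=\log\frac1{2\Delta}\int_{u-\Delta}^{u+\Delta}\sum_{\tau\in\mathcal N(S,1/5)}w_{\theta(B,t)}(\tau)\,dt .$$

Clearly $\max_\Theta L\ge e^{X_\theta(S)}$.

We also need to read $B$ from a cluster. Let $e_{ab}(\tau)$ count ordered adjacent pairs with labels $a,b$. For $a,b\ge1$ put

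$$H=\tfrac12\sum_{s,t\ge1}(s+t-4r)e_{st},\qquad F_{ab}(S)=\frac{\max(H+\delta e_{ab})-\max H}{\delta},$$

with both maxima over $\mathcal N(S,1/5)$. The number $F_{ab}$ lies between the values of $e_{ab}$ at the two maximizers.

Call $S$ *rigid* in $G$ if two conditions hold:

- For every $\theta(B,t)$, the weight of $\mathcal N(S,1/3)\setminus\mathcal N(S,\delta)$ is at most $e^{-\sqrt N}$ times that of $\mathcal N(S,\delta)$.
- All maximizers over $\mathcal N(S,1/3)$ of $H$, and of each $H+\delta e_{ab}$, lie in $\mathcal N(S,\delta)$.

Suppose that $S,\tilde S$ are modules of admissible assignments and $|\tilde S\setminus S|\le k/10$. Then $\mathcal N(S,\delta)\subset\mathcal N(\tilde S,1/5)\subset\mathcal N(S,1/3)$. So if $S$ is rigid,

$$F(\tilde S)=F(S),\qquad X_\theta(\tilde S)=X_\theta(S)+o(1).\tag{4}$$

We use two kinds of planted law, with $u,u'\in[\varepsilon,4\varepsilon]$. The *singly planted* law is $Q$ tilted by $w_{\theta(B,u)}(\sigma)$, for a typical $\sigma$ with module $S$. The *doubly planted* law is also tilted by $w_{\theta(B',u')}(\sigma')$, for a typical $\sigma'$ whose module $S'$ has $|S\cap S'|\le\delta k$. In both, edges are independent, with probabilities

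$$p_e=p(1+f_e)(1+f'_e)/(1+\tilde pf_ef'_e).$$

In the single case $f'=0$ and $S'=\emptyset$.

**Lemma 2.** *Under either planted law, except with negligible probability, $S$ is rigid and every $X_\theta(S)$ satisfies*

$$X_\theta(S)=m\big(3\varepsilon K-u\bar BK+O(\varepsilon)\big),\tag{5}$$

*where $B,u$ are the planted parameters. Under the singly planted law, also $F_{ab}(S)=2uB_{ab}m/r^2+o_c(1)m$.*

In particular, $X_\theta\ge\kappa N$ when $u=\varepsilon$, and $X_\theta\le-\kappa N$ when $u=4\varepsilon$.

*Proof.* Pairs inside $S$ or $S'$ have probability $O(\varepsilon p)$, and all other pairs have probability $p(1+O(\rho))$. Write $T=S(\tau)$. The following events fail with negligible probability.

(i) $G$ has at most $cN$ edges. Every admissible $\tau$ has $e_{a0}=ck/r+O(m/\sqrt\rho)$ for $a\ge1$, and $e_{00}=cN+O(m/\rho)$. This follows from Bennett's inequality and a union bound over $e^{O(m)}$ assignments.

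(ii) The number of edges inside any subset of $S$, or between any two disjoint subsets, is within $O(\delta^2m)$ of its mean. Here the union is over $e^{O(k)}$ choices, and $\delta^4m\ge k$.

(iii) If $\tau$ is admissible and $|T\setminus S|=xk$ with $\delta\le x\le1/3$, then at least $xm/100$ edges inside $T$ meet $T\setminus S$. Indeed, the expected number of edges from $T\setminus S$ to $(T\cap S)\setminus S'$ is at least $(4/3-o_c(1))xm$. By Chernoff's bound, the failure probability is at most $e^{-1.25xm}$. There are at most $e^{xm+O(k)}$ sets $T$.

Assume these events. For admissible $\tau$, balance makes the logarithm of the last product in (1) equal to $o(N)$. Then (i) gives, for any $\theta=\theta(\tilde B,t)$,

$$\log w_\theta(\tau)=\tfrac12\sum_{a,b\ge1}e_{ab}(\tau)\log(t\tilde B_{ab})+\Phi_\theta+O(\delta^2m),\tag{6}$$

where

$$\Phi_\theta=-\Lambda k+\frac{ck}{r}\sum_{a\ge1}f_{a0}+\frac{cN}{2}f_{00}=(3\varepsilon K+O(\varepsilon))m.$$

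Each edge inside $T$ thus costs $K+O(1)$ in (6). In $H$ and in $H+\delta e_{ab}$, it costs between $2r-1$ and $4r$.

Given $\tau$ with $|T\setminus S|=xk$, choose $\hat\tau$ with module $S$ and the group sizes of $\sigma$, agreeing with $\tau$ on $T\cap S$ except at $O(N^{2/3})$ nodes. Passing to $\hat\tau$ removes the internal edges that meet $T\setminus S$. By (ii), it creates or relabels only $O(\varepsilon xm+\delta^2m)$ others.

If $\delta\le x\le1/3$, then by (iii) this step strictly increases $H$ and each $H+\delta e_{ab}$. It also increases $\log w_\theta$ by at least $Kxm/400\ge3xm$. There are at most $e^{2xm}$ assignments for each $x$, so $S$ is rigid.

The number of edges inside $S$ is $u\bar Bm+O(\delta^2m)$. Each of the $e^{O(\delta m)}$ members of $\mathcal N(S,\delta)$ has at least this many internal edges, up to an error $O(\delta m)$. Since $\sigma$ is one of them, (6) gives (5).

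Finally, in the single case let $\tau$ be a maximizer in the definition of $F_{ab}$, so that $x\le\delta$. Let $j$ count its internal edges that meet $T\setminus S$, and let $j'$ count the nodes where $\hat\tau\ne\sigma$. Comparing $\tau$ with $\sigma$ gives

$$H(\sigma)\le H(\hat\tau)-j+O(\delta m).$$

Up to a constant, $H(\hat\tau)=\sum_{i\in S}\hat\tau_i\deg_S(i)$. By (ii), we may replace the degrees by their means at a cost $O(\delta^2m)$. These means increase with $\sigma_i$ in steps of at least $\varepsilon pk/5r$. Comparing the equally large sets $\{\hat\tau\ge s\}$ and $\{\sigma\ge s\}$ for each $s$, we obtain

$$H(\hat\tau)\le H(\sigma)-j'\varepsilon pk/10r+O(\delta^2m).$$

So $j=O(\delta m)$ and $j'=O(\delta k/\varepsilon)$. By (ii), $e_{ab}(\tau)$ is within $o_c(1)m$ of the mean of $e_{ab}(\sigma)$. ∎

***Crossing the transition.*** As the planted $u$ runs from $\varepsilon$ to $4\varepsilon$, the cluster's log-weight passes from positive to negative values. We now measure how long it spends near a given level, and show that these occupation times multiply for two clusters.

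Fix $\theta,\theta'$ and put $X=X_\theta(S)$ and $X'=X_{\theta'}(S')$. These functions of $G$ stay fixed while the planted $u,u'$ vary. Let $v=Km\bar B$ and $v'=Km\bar B'$. Let

$$\varphi(x)=\big(1+e^{-(x-y)/\ell}\big)^{-1},$$

where $y,\ell=O(\log N)$ and $\ell\to\infty$. Write $\psi$ for the derivative of $\varphi$.

**Lemma 3.** *With integrals over $[\varepsilon,4\varepsilon]$, the singly planted law satisfies*

$$\frac{d}{du}\mathbb EX=-(1+O(1/K))v,\qquad v\int\mathbb E\psi(X)\,du=1+O(1/K).\tag{7}$$

*The doubly planted law satisfies*

$$vv'\iint\mathbb E[\psi(X)\psi(X')]\,du\,du'=1+O(1/K).\tag{8}$$

*Proof.* For a pair $d$, write $\nabla_dA=A(G\cup d)-A(G\setminus d)$. Multilinearity gives the Margulis–Russo formula $\partial\,\mathbb EA/\partial p_d=\mathbb E\nabla_dA$ [15]. Toggling a pair multiplies each weight by a factor in $[\varepsilon/4,4/\varepsilon]$, so $|\nabla_dX|\le K+2$. Non-rigid graphs therefore contribute negligibly to all sums below.

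Suppose that $S$ is rigid. Let $\langle\cdot\rangle$ be the weighted average over $(t,\tau)$ in the definition of $X$. Put $\pi_i=\langle1\{i\in S(\tau)\triangle S\}\rangle$, so that $\sum_i\pi_i\le3\delta k$. Toggling two pairs changes each $\pi_i$ by a factor of at most $C_\varepsilon$.

For $d=\{i,j\}$ we have $\nabla_dX=\log\langle1+f_d\rangle+O(p)$, with the average taken in $G\setminus d$. Always $1+f_d\in[\varepsilon/2,2]$. This factor is at most $10\varepsilon$ if $d\subset S(\tau)$, and is $1+O(\rho)$ otherwise. Hence

$$|\nabla_dX+K1_{d\subset S}|\le b_d:=O(1)+C_\varepsilon(\pi_i+\pi_j).\tag{9}$$

This holds in $G$ and in every graph that differs from $G$ in one pair. Since $|(\log\psi)'|\le1/\ell$, in all these graphs

$$\nabla_d\varphi(X)=\psi(X(G))\big(-K1_{d\subset S}+O(b_d)\big).\tag{10}$$

Put $\alpha_d=\partial p_d/\partial u$ and $\alpha'_d=\partial p_d/\partial u'$. Then $\alpha_d$ is $O(p)$, $O(p\rho)$ or $O(p\rho^2)$ when $d$ has two, one or no endpoints in $S$, and likewise for $\alpha'_d$ and $S'$. Their absolute values sum to $O(m)$, and to $O(m/k)$ at any one node. Consequently

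$$\sum_d(|\alpha_d|+|\alpha'_d|)b_d=O(m),\qquad K\sum_{d\subset S}\alpha_d=v+O(m),\qquad K\sum_{d\subset S}|\alpha'_d|=O(m).\tag{11}$$

The same estimates hold with the two clusters exchanged.

Equations (9) and (11) give the first claim in (7). Equations (10) and (11) give $d\,\mathbb E\varphi(X)/du=-(1+O(1/K))v\,\mathbb E\psi(X)$, up to a negligible error. By (5), $\mathbb E\varphi(X)$ falls from $1-o(1)$ to $o(1)$. This proves the second claim.

For (8), let $A=\varphi(X)$ and $A'=\varphi(X')$, and define

$$g_e=\mathbb E[A(G\setminus e)\nabla_eA'],\qquad\omega=\sum_e\alpha_eg_e,\qquad\omega'=\sum_e\alpha'_eg_e .$$

The quantity $g_e$ does not depend on $p_e$. For $d\ne e$,

$$\frac{\partial g_e}{\partial p_d}=\mathbb E[\nabla_dA(G\setminus e)\,\nabla_eA'(G\cup d)]+\mathbb E[A(G\setminus\{d,e\})\nabla_d\nabla_eA'].$$

The last term is symmetric in $d$ and $e$. It therefore cancels from $\partial_u\omega'-\partial_{u'}\omega$, as do the mixed derivatives of $p_e$. What remains is

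$$\partial_u\omega'-\partial_{u'}\omega=\sum_{d\ne e}(\alpha_d\alpha'_e-\alpha'_d\alpha_e)\,\mathbb E[\nabla_dA(G\setminus e)\,\nabla_eA'(G\cup d)].$$

By (10) and (11), this equals $(1+O(1/K))vv'\,\mathbb E[\psi(X)\psi(X')]$, up to a negligible error. Here we also used $\sum_d|\alpha_d\alpha'_d|=O(pm)$ to restore the terms $d=e$.

Now integrate the left side over the square and use (5). On the sides $u'=\varepsilon$ and $u'=4\varepsilon$, the factor $\nabla_eA'$ has negligible mean absolute value. On the side $u=4\varepsilon$ the same holds for $A$, and on the side $u=\varepsilon$ for $1-A$. The integral is therefore $-\int\partial_{u'}\mathbb EA'\,du'+o(1)=1+o(1)$. ∎

***Counting clusters.*** We next choose many parameter values on the transition, far enough apart that no cluster can serve two of them.

Fix an assignment $\sigma^\circ$ with group sizes $n_aN+O(1)$. Let $W$ be any $F_{ab}(S)$ or $X_\theta(S)$. We claim that under any singly planted law, except with negligible probability,

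$$|W-\mathbb E_{\sigma^\circ}W|\le CN^{1/2+\gamma},\tag{12}$$

where the mean is taken with $\sigma^\circ$ planted at the same $(B,u)$.

Toggling a pair changes $W$ by at most $C$, and $\sum_ep_e\le cN$. For $\sigma=\sigma^\circ$, (12) follows from the martingale bound by exposing one pair at a time. For another typical $\sigma$, relabel the nodes so that $\sigma$ and $\sigma^\circ$ differ at $O(N^{1/2+\gamma})$ nodes, and couple the graphs to agree elsewhere. Except with negligible probability they differ in at most $CN^{1/2+\gamma}$ pairs, and (4) accounts for the change of $S$.

Plant $\sigma^\circ$ with parameter $\theta=\theta(B,u)$, and consider the continuous map

$$(B,u)\longmapsto\Big(\big(\mathbb EF_{ab}/\mathbb EF_{11}\big)_{a\le b,\ (a,b)\ne(1,1)},\ \mathbb EX_\theta\Big)$$

on $\mathcal B\times[\varepsilon,4\varepsilon]$. By Lemma 2, its first $D-1$ coordinates equal $B+o_c(1)$. Its last coordinate is positive at $u=\varepsilon$ and negative at $u=4\varepsilon$.

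The Poincaré–Miranda theorem [16] states that a continuous map from a box in $\mathbb R^D$ to $\mathbb R^D$ has a zero if, for each $j$, its $j$th coordinate has opposite signs on the two faces normal to the $j$th axis. So for every $z$ in the concentric copy of $\mathcal B$ of half the width, some $(B_z,u_z)$ maps to $(z,0)$. Let $\mathcal Z$ be a grid of spacing $N^\gamma\Delta$ in that copy. Then

$$|\mathcal Z|\ge\kappa N^{(D-1)(1/2-3\gamma)}.$$

Write $X_z=X_{\theta(B_z,u_z)}$ and $v_z=Km\bar B_z$. By (5) and (7), $u_z$ is at distance at least $\kappa$ from $\varepsilon$ and $4\varepsilon$.

Take $\ell=\sqrt{\log N}$ and $y=(D/2-1-3D\gamma)\log N$. Call $(z,\sigma)$ *good* if the following hold, with $S=S(\sigma)$:

- $\sigma$ is typical and $S$ is rigid;
- $|X_z(S)-y|\le\ell^{3/2}$;
- $z$ is the unique grid point nearest to the vector of ratios $F_{ab}(S)/F_{11}(S)$.

Define

$$U=\sum_{z\in\mathcal Z}v_z\int_{u_z-\Delta}^{u_z+\Delta}\sum_\sigma w_{\theta(B_z,u)}(\sigma)\,\psi(X_z(S))\,1\{(z,\sigma)\text{ good}\}\,du .$$

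We first show that

$$\mathbb E_QU=(1+O(1/K))|\mathcal Z|.\tag{13}$$

Typical assignments have prior probability $1-o(1)$. So (7) would give (13) if the integral ran over $[\varepsilon,4\varepsilon]$ and typicality were the only condition. The other restrictions cost $o(|\mathcal Z|)$:

- For $|u-u_z|>\Delta$, (7) and (12) give $|X_z|\ge\sqrt N$ except with negligible probability.
- For $|u-u_z|\le\Delta$, the means of the $F_{ab}$ move by at most $CN\Delta$. By (12), the ratios are within $C\Delta$ of $z$ except with negligible probability.
- Rigidity fails with negligible probability, by Lemma 2.
- On $|x-y|>\ell^{3/2}$, the function $\psi$ is $o(1)$ times its counterpart of width $2\ell$, to which (7) also applies.

For $\mathbb E_QU^2$, split the pairs $(z,\sigma),(z',\sigma')$ into three classes according to their modules $S,S'$.

First suppose that $|S\cap S'|\le\delta k$. Then (3) holds with $C=\beta=1$, uniformly in $u,u'$. Drop all conditions but typicality, extend both integrals, and apply (8). By Lemma 1 with $s=0.95$, these pairs contribute at most $(1+O(1/K))|\mathcal Z|^2$.

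Next suppose that $|S\cap S'|>\delta k$ and $|S'\setminus S|>k/10$. Then $\delta k/2\le\|R\|\le0.95k$, and Lemma 1 makes the contribution negligible.

Finally suppose that $|S'\setminus S|\le k/10$. Then (4) forces $z'=z$, and $\sigma'\in\mathcal N(S,1/5)$. The sum and integral over the second member of the pair is thus at most

$$2\Delta v_ze^{X_z(S)}\le CN\Delta e^{y+\ell^{3/2}}\le N^{-\gamma+o(1)}|\mathcal Z| .$$

By (13), these pairs contribute $o(|\mathcal Z|^2)$.

It follows that $Q(U>0)\ge(\mathbb E_QU)^2/\mathbb E_QU^2\ge1-O(1/K)$. When $U>0$, we have $\max_\Theta L\ge e^{y-\ell^{3/2}}\ge N^{D/2-1-\eta}$. This proves the lower bound in (a). Every further event that we need has probability $1-o(1)$.

***Marginals.*** We now show that dissimilar assignments cannot account for so large a likelihood. To make the estimate uniform in $\theta$, we pass to a grid.

**Lemma 4.** *Let $\Theta_0$ be $\Theta$, or the part of $\Theta^*$ where all $c_{ab}$ are at most a constant $C_1$. Its dimension is $D_0=D+r$ or $D_0=D+r+q$, respectively. It contains a grid of at most $CN^{D_0/2}$ points with the following property. If $G$ has at most $cN$ edges, then any sum of $w_\theta(\sigma)$ over a fixed set of assignments, or of $w_\theta(\sigma)w_\theta(\tau)$ over a fixed set of pairs, is everywhere on $\Theta_0$ at most $C$ times its maximum on the grid.*

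*Proof.* Use the free sizes and the free affinities as coordinates $x_j$. They range over a box. We have $\log w_\theta(\sigma)=\sum_jm_j\log x_j+h(x)$, where $m_j\ge0$ and the first two derivatives of $h$ are bounded by $CN$.

In each coordinate, take the points $i^2/N$ that lie in its range, together with the endpoints. Round values below $1/N$ up to $1/N$. Round any other value at random to one of its two neighbors, so that $\mathbb E\log x'_j=\log x_j$. Then $|\mathbb Ex'_j-x_j|$ and $\mathbb E(x'_j-x_j)^2$ are at most $C/N$. By Taylor's formula, $\mathbb E\log w_{\theta'}(\sigma)\ge\log w_\theta(\sigma)-C$. The rounding does not depend on $\sigma$, so Jensen's inequality gives the claim. ∎

Since $\mathbb E_QL_\theta=1$, Lemma 4 and Markov's inequality give the upper bound in (a).

For (b), put $\xi=4\varepsilon K$. Let $Y_\theta$ be the sum of $w_\theta(\sigma)w_\theta(\tau)$ over pairs whose modules satisfy $|S|,|S'|\le(1+\xi)k$ and $|S\cap S'|\le(1-\xi)k$. By (3) and Lemma 1, $\mathbb E_QY_\theta\le C$ on $\Theta$. The total weight of assignments with $|S|>(1+\xi)k$ has negligible mean. By Lemma 4, with probability $1-o(1)$ that weight is at most $1$ throughout $\Theta$, and

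$$\max_\Theta Y_\theta\le N^{(D+r)/2}\log N .$$

At a maximizer, $L_\theta^2\ge N^{D-5/2}$. For $q\ge5$ we have $(D+r)/2\le D-3$, so $Y_\theta/L_\theta^2\to0$. Thus two independent Boltzmann samples have $|S|\le(1+\xi)k$ and $|S\cap S'|>(1-\xi)k$ with probability $1-o(1)$. Taking expectations,

$$\sum_i\nu_i\le(1+\xi+o(1))k,\qquad\sum_i\nu_i^2\ge(1-\xi-o(1))k .$$

Hence $\sum_i\nu_i(1-\nu_i)\le3\xi k$, and the nodes with $\nu_i<1-\eta$ contribute at most $3\xi k/\eta$ to $\sum_i\nu_i^2$. At least $(1-2\xi-3\xi/\eta)k$ nodes therefore have $\nu_i\ge1-\eta$. For small $\varepsilon$ this proves (b).

***Unrestricted affinities.*** For (c), we show that the degrees of $G$ force any competitive model to be nearly balanced. We use the identity $\mathbb E_Q[L_\theta;\mathcal T]=P_\theta(\mathcal T)$, where $P_\theta$ is the law of the graph under $\theta$ and $\mathcal T$ is any event.

First we exclude unbounded affinities. Replace each edge probability $x=c_{ab}/N$ by $(1-2N^{-2})x+N^{-2}$, rounded to a multiple of $N^{-3}$, and round the sizes to a grid of mesh $1/N$. This loses at most a constant factor in each weight and leaves polynomially many models. For a large constant $C_1$, a model with some $c_{ab}>C_1-1$ has negligible probability of producing at most $cN$ edges. So with probability $1-o(1)$, every model with some $c_{ab}>C_1$ has $L_\theta<1$. We may therefore work in the box of Lemma 4.

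Put $g_a=\sum_bf_{ab}n_b$, $\bar f=\sum_an_ag_a$, $s^2=\sum_an_ag_a^2$ and $\sqrt\beta=200r^2$. Call $\theta$ *plausible* if $f_{ab}\le\sqrt\beta$ for all $a,b\ge1$, and both $c^2Ns^4$ and $cN\bar f^2$ are at most $10^4q\log N$.

Split the nodes into two halves. For $i$ in the first half, let $Z_i$ count its neighbors in the second, and put $\mu=\mathbb E_QZ_i$. Let $\mathcal T$ be the event that

1. no set of at most $3k$ nodes spans more than $30m$ edges;
2. $\sum_i[(Z_i-\mu)^2-Z_i]\le c\sqrt{N\log N}$;
3. the number of edges is within $\sqrt{cN\log N}$ of $cN/2$.

Then $Q(\mathcal T)\to1$, by a union bound for the first condition and Chebyshev's inequality for the others. We claim that $P_\theta(\mathcal T)\le N^{-2q}$ for every implausible $\theta$.

If $f_{ab}>\sqrt\beta$ for some $a,b\ge1$, then groups $a$ and $b$ span more than $40m$ edges except with negligible probability. This violates the first condition.

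Suppose next that $c^2Ns^4>10^4q\log N$. Condition on the labels in the second half. Their frequencies are within $(\log N)/\sqrt N$ of the $n_a$, except with probability $e^{-\kappa\log^2N}$. The terms in the second condition are then independent and at least $-c$. Each has mean $(1+o(1))c^2s^2/4$ and second moment at most $2c^2+Cs^2$. The condition requires their sum to be less than half its mean. By Bennett's inequality, this has probability at most

$$\exp\big(-\min\{c^2Ns^4/1100,\ \kappa Ns^2\}\big)\le N^{-3q}.$$

In the remaining case $s\le N^{-1/4+o(1)}$ and $cN\bar f^2>10^4q\log N$. Given label frequencies as above, the mean number of edges is $cN(1+\bar f)/2+o(\sqrt N)$. The third condition then has probability at most $N^{-3q}$. This proves the claim.

By Markov's inequality, with probability $1-o(1)$ every implausible grid point has $L_\theta\le N^{D/2-q}$.

Now let $Y^*_\theta$ be the sum of $w_\theta(\sigma)w_\theta(\tau)$ over pairs with $|S|,|S'|\le3k$ and $|S\cap S'|\le k/6\beta$. For plausible $\theta$, write $f_{ab}=\tilde f_{ab}+h_a+h_b$ with $h_a=g_a-\bar f/2$. Then $\tilde f$ is balanced and $h=o(1)$. Put $M_a=\sum_i\chi_a(\sigma_i)$ and $M'_a=\sum_i\chi_a(\tau_i)$. Expanding as in (3) gives

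$$\log\Gamma\le C+(\beta+o(1))\frac{\tilde p\|R\|^2}2+o(1)\frac{|M|^2+|M'|^2}N+\frac{cN\bar f^2}2+c\sum_ih_{\sigma_i}h_{\tau_i}.$$

Apply Hölder's inequality with exponent $3$ to the exponentials of the three random terms. The first factor is bounded by Lemma 1, since $\|R\|\le k/5\beta$. The second is bounded because $M/\sqrt N$ and $M'/\sqrt N$ are sub-Gaussian. The third is at most $\exp(cN\bar f^2/4+3c^2Ns^4)$, by $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\mathbb E_QY^*_\theta\le CN^{4\cdot10^4q}$.

At implausible grid points we use $Y^*_\theta\le L_\theta^2$. By Lemma 4, with probability $1-o(1)$, throughout the box

$$Y^*_\theta\le CN^{D-2q}+N^{D/2+q+4\cdot10^4q}.$$

For $q\ge2\cdot10^5$ this is $o(N^{D-5/2})$. Since $\Theta\subset\Theta^*$, a maximizer again has $L_\theta^2\ge N^{D-5/2}$. As before, assignments with $|S|>3k$ have total weight at most $1$. We conclude that $\sum_i\nu_i\le4k$ and $\sum_i\nu_i^2\ge k/7\beta$. With $\zeta=1/40\beta$, the nodes with $\nu_i<\zeta$ contribute at most $k/10\beta$ to the second sum. This leaves at least $\zeta\rho N$ nodes with $\nu_i\ge\zeta$, and proves (c). ∎

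***Conclusion.*** Summing over assignments does not by itself prevent false modules once the parameters are learned. In the families above, a gain of order $(\log N)/N$ in the free energy selects a state with macroscopic order on a graph that is pure noise. Over $\Theta$, a penalty of order $\log N$ is both necessary and sufficient to reject it.

The theorem concerns exact maximization and exact marginals. It does not say that belief propagation, the algorithm used in [2], finds these states. We have not treated arbitrary group sizes, or shown that the probability tends to one at fixed $c$, or closed the gap between the exponents in (a).
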